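# Weighted Least-Squares Adaptive Control with a Monotone Nonlinearity: Short Proofs of Corrected Stability and Tracking Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wahlberg and Zhang (2026) state four theorems on the adaptive control of $x_{t+1}=f(A^*x_t+B^*u_t)+w_{t+1}$: convergence of a weighted least-squares estimator, stability, consistency and tracking. In their setting, $f$ is monotone and the noise is a nondegenerate martingale difference sequence with bounded conditional moments of order $\gamma>2$. Every candidate model has a stabilizing feedback and, for tracking, the ideal closed loop forgets its initial state exponentially fast.

We give short proofs of all four theorems, with two corrections that counterexamples show cannot be dropped. First, for unbounded $f$, the Lipschitz bound supplied to the estimator must be large enough, which can be arranged for every admissible system. Second, stability holds in every moment of order below $\gamma$, but at order $\gamma$ exactly when the noise has a bounded time average of that order. The simpler arguments also improve the rates. With a probing signal of size $t^{-b}$, $0<b<1/2$, the average tracking error is almost surely $O(t^{-2b}+t^{2b-1}(\log t)^{1+\delta})$, where $\delta>0$ is a design parameter.

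**Keywords:** adaptive control, weighted least squares, self-convergence, attenuating excitation.

## 1 Introduction

We study the adaptive control of the system
$$x_{t+1}=f(A^*x_t+B^*u_t)+w_{t+1},\qquad t\ge0, \tag{1}$$
with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$ and noise $w_{t+1}$. The map $f$ is known, while $A^*$ and $B^*$ must be learned during operation. Recurrent neural networks and opinion dynamics with saturation have this form.

Zhang, Wahlberg and Zhang (2026), cited below as [ZWZ], combine a projected weighted least-squares (WLS) estimator with certainty-equivalence feedback and a decaying probing signal. Their main result is that the closed loop is stable, identifies $(A^*,B^*)$, and tracks the trajectory obtained with known parameters. Our aim is to prove this result more simply, starting from the algorithm and using none of their lemmas.

### 1.1 Related literature

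For linear systems, WLS was developed by Bercu and Duflo (1992) and Guo (1996). Guo proved that the estimates converge without any excitation and used the limiting model to establish stability. The log-determinant estimate behind this theory is classical (Lai and Wei, 1982), as is attenuating excitation (Chen and Guo, 1991). Liu and Zhao (2026) give a recent application to linear-quadratic control.

For nonlinear systems, Zhang and Zhang (2025) study online estimation without persistent excitation. Liu et al. (2026) and Li (2026) analyze controllers built on stochastic gradients and on batch nonlinear least squares, respectively. These are different algorithms, and we know of no proof of the theorems considered here other than that of [ZWZ].

We keep the overall plan of Guo (1996) and [ZWZ], including their two bounds on the estimator gain and the comparison with the limiting model. Three further devices are borrowed:

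- The use of an interior ball to sum projection steps comes from the theory of Fejér monotone sequences (see Combettes and Vũ, 2013).
- Lemma 1 adapts the tail-sum argument associated with Datko (1972). See Tran et al. (2017) for related equivalences.
- The telescoping identity in Appendix D is "Lady Windermere's fan" from numerical analysis (Hairer et al., 1993).

### 1.2 Main contributions

Theorems 1–4 below correspond to Theorems 1–4 of [ZWZ]. The proof is simpler in three places.

- **Estimation.** One supermartingale inequality controls the parameter error, the prediction errors and the total length of all projection steps. It replaces three separate martingale estimates and the argument that the projection eventually switches off.
- **Excitation.** We normalize the regressor before averaging over the probing signal. This removes the analysis of the control innovations, a case distinction and a polynomially growing truncation, together with the loss in the rate caused by that truncation.
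- **Tracking.** One telescoping identity replaces the blockwise comparison of trajectories.

The statements in [ZWZ] are false exactly as printed, for two reasons. All four need a condition on the estimator's weights, and we use (3) below. It excludes no system and holds for every nonlinearity in their examples. In addition, stability in the $\gamma$-th moment needs $\sum_{s\le t}\|w_s\|^\gamma=O(t)$, which their assumptions do not imply. Our consistency and tracking theorems do not need this bound.

Section 2 gives the setting, Sections 3 and 4 state the results, and Section 5 presents the two counterexamples. Section 6 concludes, and the appendices contain the proofs.

**Notations.** The Euclidean and operator norms are written $\|\cdot\|$. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$, and $\preceq$ is the semidefinite order. Positive constants $C,c$, and those implicit in $O(\cdot)$, may change between lines and depend on the sample path, but not on time.

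## 2 Preliminaries and Problem Formulation

Fix $x_0\in\mathbb R^n$. Put $\theta^*=[A^*,B^*]^\top$, $\phi_t=[x_t^\top,u_t^\top]^\top$ and $\mathcal F_t=\sigma(u_s,w_s:s\le t)$. Assumptions 1–5 are those of [ZWZ].

**Assumption 1.** There are functions $\alpha,\beta:[0,\infty)\to(0,\infty)$, respectively nonincreasing and nondecreasing, such that for $\|x\|,\|y\|\le\kappa$,
$$\|f(x)-f(y)\|\le\beta(\kappa)\|x-y\|,\qquad (x-y)^\top(f(x)-f(y))\ge\alpha(\kappa)\|x-y\|^2. \tag{2}$$
Moreover, $\inf_z\alpha(\|f(z)\|)>0$ and $\sup_z\beta(\|f(z)\|)<\infty$.

Thus either $f$ is bounded, or $\inf\alpha>0$ and $\sup\beta<\infty$. In both cases $f$ grows at most linearly.

**Assumption 2.** For some $\gamma>2$ and $\sigma>0$, almost surely,
$$\mathbb E[w_{t+1}\mid\mathcal F_t]=0,\qquad \mathbb E[w_{t+1}w_{t+1}^\top\mid\mathcal F_t]\succeq\sigma I,\qquad \sup_t\mathbb E[\|w_{t+1}\|^\gamma\mid\mathcal F_t]<\infty.$$
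If $f$ is bounded, then also $\sup_t\|w_t\|<\infty$ a.s.

The function $\beta$ is an input to the estimator. We require the following of it.

**Tuning condition.** There is $M\ge0$ such that, for all $\kappa\ge0$ and $\|x\|,\|y\|\le\kappa$,
$$\|f(x)-f(y)\|^2\le M+\beta(\kappa)^2(x-y)^\top(f(x)-f(y)). \tag{3}$$

**Remark 1.** If $f$ is bounded, (3) holds with $M=4\sup\|f\|^2$. By (2), it holds with $M=0$ if $\alpha\ge1$, or if $f$ acts componentwise and $\beta\ge1$, as for the leaky ReLU. In every case, replacing $\beta$ by $\beta\max\{1,\alpha^{-1/2}\}$ preserves Assumption 1 and gives (3). The step in [ZWZ, Appendix F] that absorbs the squared prediction error tacitly uses $\alpha\ge1$.

### 2.1 Tools

We use two standard martingale theorems.

**Robbins and Siegmund (1971).** Let $W_t,U_t,U_t'$ be finite, nonnegative and adapted, with $\mathbb E[W_{t+1}\mid\mathcal F_t]\le W_t-U_t+U_t'$ and $\sum U_t'<\infty$ a.s. Then, almost surely, $W_t$ has a finite limit and $\sum U_t<\infty$.

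**Chow (1965).** Let $Y_t$ be adapted to a filtration $\{\mathcal G_t\}$, and let $1<p\le2$. If $\sum\mathbb E[\|Y_t\|^p\mid\mathcal G_{t-1}]<\infty$ a.s., then $\sum(Y_t-\mathbb E[Y_t\mid\mathcal G_{t-1}])$ converges a.s. By Kronecker's lemma, for $a>0$,
$$\sum_{t\ge1}\frac{\mathbb E[\|Y_t\|^p\mid\mathcal G_{t-1}]}{t^{pa}}<\infty\ \text{ a.s.}\quad\Longrightarrow\quad\sum_{s=1}^t\big(Y_s-\mathbb E[Y_s\mid\mathcal G_{s-1}]\big)=o(t^a)\ \text{ a.s.} \tag{4}$$

We also use summation by parts in the following form. If $\sum_{s=1}^ty_s\le Ct$ for all $t\ge1$, and $a\ge0$, then
$$\sum_{s=1}^ts^{-a}y_s\le C\sum_{s=1}^ts^{-a}. \tag{5}$$

### 2.2 Problem formulation

A feedback law $\pi_\theta:\mathbb R^n\to\mathbb R^m$ is given for each candidate parameter $\theta=[A,B]^\top$. The reference trajectory uses the true parameter and the same noise:
$$x_{t+1}^*=f(A^*x_t^*+B^*u_t^*)+w_{t+1},\qquad u_t^*=\pi_{\theta^*}(x_t^*),\qquad x_0^*=x_0. \tag{6}$$
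The goals are to estimate $\theta^*$ consistently, to keep $t^{-1}\sum_{s\le t}\|x_s\|^2$ bounded, and to drive
$$J_t=\frac1t\sum_{s=0}^t\big(\|x_s-x_s^*\|^2+\|u_s-u_s^*\|^2\big)$$
to zero, all almost surely.

## 3 Parameter Estimation

**Assumption 3.** A known compact convex set $\Theta$ contains $\Theta_\epsilon=\{\theta:\|\theta-\theta^*\|\le\epsilon\}$ for some $\epsilon>0$.

### 3.1 Parameter estimation algorithm

Fix a closed convex set $\mathcal C$ with $\Theta_\epsilon\subseteq\mathcal C\subseteq\Theta$. The algorithm of [ZWZ] is the case $\mathcal C=\Theta_\epsilon$ of the following one. The choice $\mathcal C=\Theta$ has the advantage of not involving $\theta^*$.

**Algorithm 1.** Choose $\hat\theta_0\in\Theta$ and $\delta>0$. Set $Q_0=I$ and write $P_t=Q_t^{-1}$. At time $t\ge0$, compute
$$\kappa_t=\|\hat\theta_t^\top\phi_t\|+\max_{\theta\in\Theta}\|\theta^\top\phi_t\|,\qquad d_t=\tfrac12\alpha(\kappa_t),\qquad g_t=\beta(\kappa_t),$$
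$$r_t=1+\sum_{s=0}^t\|\phi_s\|^2,\qquad \ell_t=(1+\log r_t)^{1+\delta},\qquad \mu_t=\ell_t+d_tg_t^2\phi_t^\top P_t\phi_t,$$
$$Q_{t+1}=Q_t+\frac{d_t^2}{\mu_t}\phi_t\phi_t^\top,\qquad K_t=\frac{d_t}{\mu_t}P_{t+1}\phi_t,\qquad e_t=\hat\theta_t+K_t\big(x_{t+1}-f(\hat\theta_t^\top\phi_t)\big)^\top.$$
If $e_t\in\Theta$, set $\hat\theta_{t+1}=e_t$. Otherwise, let $\hat\theta_{t+1}$ minimize $\langle e_t-\theta,Q_{t+1}(e_t-\theta)\rangle$ over $\theta\in\mathcal C$.

### 3.2 Convergence analysis

Define
$$\tilde\theta_t=\theta^*-\hat\theta_t,\qquad \psi_t=f(\theta^{*\top}\phi_t)-f(\hat\theta_t^\top\phi_t),\qquad \lambda_t=\lambda_{\min}\Big(\sum_{s=0}^t\frac{\phi_s\phi_s^\top}{1+\|\phi_s\|^2}\Big).$$

**Theorem 1.** Let Assumptions 1–3 and (3) hold, and let $\|u_t\|\le c_1\|x_t\|+c_2$ for constants $c_1,c_2$. Then, almost surely:

(i) $\hat\theta_t$ converges to a random limit $\bar\theta\in\Theta$;

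(ii) $\sum_t\|\psi_t\|^2/\mu_t<\infty$;

(iii) $\lambda_t\|\tilde\theta_t\|^2=O\big((\log r_t)^{1+\delta}\big)$.

The proof is in Appendix A.

## 4 Nonlinear Adaptive Control

**Assumption 4.** There are constants $L,L_1$ such that, for all $\theta,\theta'\in\Theta$, the map $\pi_\theta$ is $L$-Lipschitz and
$$\|\pi_\theta(x)-\pi_{\theta'}(x)\|\le L_1\|\theta-\theta'\|\|x\|.$$
Moreover, for each $\theta=[A,B]^\top\in\Theta$, the system
$$x_{s+1}=f\big(Ax_s+B(\pi_\theta(x_s)+v_s)\big)+w_{s+1} \tag{7}$$
has finite $L_\gamma$ gain. That is, there are finite $k_\theta$ and $k'_\theta(x_0)$ such that, for every $x_0$, all sequences $v,w$ and all $t$,
$$\sum_{s=1}^t\|x_s\|^\gamma\le k_\theta\sum_{s=0}^{t-1}\big(\|v_s\|^\gamma+\|w_{s+1}\|^\gamma\big)+k'_\theta(x_0). \tag{8}$$

**Adaptive control law.** For a fixed $b\ge0$, apply
$$u_t=\pi_{\hat\theta_{t-1}}(x_t)+v_t,\qquad v_t=t^{-b}\xi_t, \tag{9}$$
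with $\hat\theta_{-1}=\hat\theta_0$ and $v_0=\xi_0$. The $\xi_t$ are bounded, i.i.d. and independent of the noise, with mean zero and covariance $I$. By Assumption 4, $\pi_\theta(0)$ does not depend on $\theta$. Hence
$$\|\phi_t\|\le C(1+\|x_t\|), \tag{10}$$
and Theorem 1 applies to the closed loop.

### 4.1 Adaptive stabilization

**Theorem 2.** Let Assumptions 1–4 and (3) hold, and apply (9), with or without the probing signal. For every $q\in[2,\gamma]$,
$$\sum_{s=0}^t\|x_s\|^q=O\Big(t+\sum_{s=1}^t\|w_s\|^q\Big)\quad\text{a.s.} \tag{11}$$
If $q<\gamma$, the right side is $O(t)$ a.s. On almost every path, $\sum_{s\le t}\|x_s\|^\gamma=O(t)$ if and only if $\sum_{s\le t}\|w_s\|^\gamma=O(t)$.

The last condition holds for i.i.d. noise and for bounded noise, and hence whenever $f$ is bounded.

**Theorem 3.** Let Assumptions 1–4 and (3) hold, and apply (9) with $0\le b<1/2$. Then
$$\|\hat\theta_t-\theta^*\|^2=O\big(t^{2b-1}(\log t)^{1+\delta}\big)\quad\text{a.s.}$$

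These theorems are proved in Appendices B and C.

### 4.2 Adaptive tracking

**Assumption 5.** There are $M_0>0$ and $\rho_0\in(0,1)$ with the following property. For every noise sequence satisfying Assumption 2 and all $x,x'$, the solutions of (6) started at $x$ and $x'$ satisfy $\|x_t^*(x)-x_t^*(x')\|\le M_0\rho_0^t\|x-x'\|$ a.s. for all $t$.

**Theorem 4.** Let Assumptions 1–5 and (3) hold, and apply (9) with $0\le b<1/2$. Then
$$J_t=O\big(t^{-2b}+t^{2b-1}(\log t)^{1+\delta}\big)\quad\text{a.s.}$$
In particular, $J_t\to0$ for $b>0$, and $b=1/4$ gives $J_t=O(t^{-1/2}(\log t)^{1+\delta})$.

The proof is in Appendix D.

**Remark 2.** Put $\Gamma_t=t^{2b-1}(\log t)^{1+\delta}$. In [ZWZ], the range is $b<(\gamma-2)^2/(4\gamma(\gamma+2))<1/4$. Their rates are $O(t^\eta\Gamma_t)$ for estimation and $O(t^{-2b}+(t^\eta\Gamma_t)^{1-2/\gamma})$ for tracking, for certain $\eta>0$. Since $\Gamma_t\to0$, Theorems 3 and 4 imply both.

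## 5 Two Counterexamples

**Example 1 (the moment of order $\gamma$).** Take $n=m=1$, $f(z)=z$, $\alpha=\beta=1$ and $\theta^*=(0,2)^\top$. Let $\Theta$ be the unit disc about $\theta^*$, and let $\pi_\theta(x)=-Ax/B$. Let the $w_t$ be independent and symmetric. For $t\ge3$, let $|w_t|^\gamma=t\log t$ with probability $1/(t\log t)$. In all other cases, let $|w_t|=1$.

Then $\mathbb Ew_t^2\ge1$ and $\mathbb E|w_t|^\gamma\le2$, and Assumptions 1–5 and (3) hold. By the second Borel–Cantelli lemma, $|w_t|^\gamma=t\log t$ infinitely often. Hence, by Theorem 2, $\limsup t^{-1}\sum_{s\le t}|x_s|^\gamma=\infty$ a.s.

**Example 2 (the tuning condition).** Take $n=m=2$ and $f(z)=Gz$ with $G=\operatorname{diag}(1/8,1/4)$, and use the best constants $\alpha=1/8$, $\beta=1/4$. Let $A^*=\operatorname{diag}(32,0)$, $B^*=2I$, $\epsilon=1$ and $\mathcal C=\Theta=\Theta_\epsilon$. Let the entries of $w_t$ and $\xi_t$ be independent uniform signs.

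Appendix E constructs feedback laws satisfying Assumptions 4 and 5, and initial data for which $\hat\theta_t$ oscillates forever and $\|x_t\|$ grows like $4^t$. The reference trajectory stays bounded. Thus each of Theorems 1–4 fails if (3) is omitted.

## 6 Conclusions

Under the tuning condition, the analysis of this controller rests on one supermartingale inequality, a comparison with the limiting model, a bound on the normalized Gram matrix and a telescoping sum. The argument allows projection onto the known set $\Theta$ and every probing exponent $0\le b<1/2$. We have not investigated whether the resulting rates are optimal.

## Appendix A. Proof of Theorem 1

Put $\|X\|_t^2=\langle X,Q_tX\rangle$, $V_t=\|\tilde\theta_t\|_t^2$ and $z_t=\tilde\theta_t^\top\phi_t$. Since $\|\theta^\top\phi_t\|\le\kappa_t$ on $\Theta$, (2) and (3) give
$$z_t^\top\psi_t\ge2d_t\|z_t\|^2,\qquad \|\psi_t\|\le g_t\|z_t\|,\qquad \|\psi_t\|^2\le M+g_t^2z_t^\top\psi_t. \tag{A.1}$$
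Almost surely, $c\le d_t\le\alpha(0)$ and $g_t\le C$. For unbounded $f$ this follows from Assumption 1. For bounded $f$, the state is bounded, and hence so are $\phi_t$ and $\kappa_t$.

**Step 1: the gains.** The Sherman–Morrison formula gives
$$P_t-P_{t+1}=(\mu_t+d_t^2\phi_t^\top P_t\phi_t)K_tK_t^\top.$$
Taking traces and summing, we get
$$\sum_t\mu_t\|K_t\|^2\le n+m. \tag{A.2}$$
Let $h_t=K_t^\top Q_{t+1}K_t=\mu_t^{-2}d_t^2\phi_t^\top P_{t+1}\phi_t$ and $\Lambda_t=1+\log\det Q_t$. The rank-one determinant formula gives
$$\mu_th_t=1-\det Q_t/\det Q_{t+1}\le\Lambda_{t+1}-\Lambda_t.$$
Since $Q_{t+1}\preceq Cr_tI$, we have $\Lambda_{t+1}^{1+\delta}\le C\mu_t$. Therefore
$$\sum_th_t\le C\sum_t\frac{\Lambda_{t+1}-\Lambda_t}{\Lambda_{t+1}^{1+\delta}}\le C\int_1^\infty\frac{dy}{y^{1+\delta}}<\infty. \tag{A.3}$$
Also $h_tg_t^2\le d_t/\mu_t$, by $P_{t+1}\preceq P_t$ and the definition of $\mu_t$.

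**Step 2: the projection.** Let $\Delta_t=e_t-\hat\theta_{t+1}$. We claim that
$$V_{t+1}+2\epsilon\|\Delta_t\|_F\le\|\theta^*-e_t\|_{t+1}^2. \tag{A.4}$$
This is clear if $\Delta_t=0$. Otherwise, put $N=Q_{t+1}\Delta_t$. Optimality of the projection gives $\langle N,\theta-\hat\theta_{t+1}\rangle\le0$ for all $\theta\in\mathcal C$. Taking $\theta=\theta^*+\epsilon N/\|N\|_F$ and using $Q_{t+1}\succeq I$, we obtain
$$\langle N,\hat\theta_{t+1}-\theta^*\rangle\ge\epsilon\|N\|_F\ge\epsilon\|\Delta_t\|_F.$$
Expanding $\|\Delta_t+(\hat\theta_{t+1}-\theta^*)\|_{t+1}^2$ proves (A.4).

**Step 3: the supermartingale.** We have $\theta^*-e_t=\tilde\theta_t-K_t(\psi_t+w_{t+1})^\top$. Write $\sigma_t^2=\mathbb E[\|w_{t+1}\|^2\mid\mathcal F_t]$. By (A.1) and $h_tg_t^2\le d_t/\mu_t$,
$$\begin{aligned}
\mathbb E\big[\|\theta^*-e_t\|_{t+1}^2\mid\mathcal F_t\big]
&=V_t+\frac{d_t^2}{\mu_t}\|z_t\|^2-\frac{2d_t}{\mu_t}z_t^\top\psi_t+h_t\big(\|\psi_t\|^2+\sigma_t^2\big)\\
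&\le V_t-\frac{d_t^2}{\mu_t}\|z_t\|^2+h_t(M+\sigma_t^2).
\end{aligned}$$
By (A.3) and (A.4), the Robbins–Siegmund theorem applies to $W_t=V_t+2\epsilon\sum_{s<t}\|\Delta_s\|_F$. Thus, almost surely,
$$\sup_tV_t<\infty,\qquad \sum_t\|\Delta_t\|_F<\infty,\qquad \sum_t\frac{d_t^2}{\mu_t}\|z_t\|^2<\infty. \tag{A.5}$$

**Step 4: the conclusions.** Part (ii) follows from (A.5), since $\|\psi_t\|\le Cd_t\|z_t\|$.

For (i), write
$$\hat\theta_{t+1}-\hat\theta_t=K_t\psi_t^\top+K_tw_{t+1}^\top-\Delta_t.$$
The first term is absolutely summable by (ii), (A.2) and Cauchy–Schwarz. The second has a convergent sum by Chow's theorem, (A.2) and $\mu_t\ge1$. The third is absolutely summable by (A.5). Hence $\hat\theta_t$ converges, and its limit lies in the closed set $\Theta$.

For (iii), note that $\mu_s\le C\ell_t(1+\|\phi_s\|^2)$ for $s\le t$. Bounding the term $s=t$ by $I$, we get
$$\sum_{s=0}^t\frac{\phi_s\phi_s^\top}{1+\|\phi_s\|^2}\preceq I+C\ell_t(Q_t-I)\preceq C\ell_tQ_t.$$
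So $\lambda_t\|\tilde\theta_t\|^2\le C\ell_tV_t\le C\ell_t$. If $\lambda_t$ is ever positive, then $r_t>1$ from that time on and $\ell_t=O((\log r_t)^{1+\delta})$. Otherwise (iii) is trivial. $\square$

## Appendix B. Proof of Theorem 2

The following deterministic lemma lowers the exponent in (8). It is needed only because of Example 1, since for $q=\gamma$ it is immediate from (8).

**Lemma 1.** Let Assumption 4 hold, and fix $\theta\in\Theta$, $x_0$ and $0<q\le\gamma$. There is $C$ such that every solution of (7) satisfies, for $t\ge1$,
$$\sum_{s=0}^t\|x_s\|^q\le C\Big(t+\sum_{s=0}^{t-1}\big(\|v_s\|^q+\|w_{s+1}\|^q\big)\Big).$$

**Proof.** Fix $t$, and put
$$D_s=\|v_s\|^\gamma+\|w_{s+1}\|^\gamma,\qquad S_j=\sum_{s=j}^t\|x_s\|^\gamma,\qquad E_j=1+\sum_{s=j}^{t-1}D_s.$$
The sequence $0,x_j,\dots,x_t$ solves (7) with first inputs $v=0$ and $w=x_j-f(B\pi_\theta(0))$. So (8) gives $S_j\le k(\|x_j\|^\gamma+E_j)$, with $k>1$ depending only on $\theta$.

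For $j<t$, substituting $\|x_j\|^\gamma=S_j-S_{j+1}$ yields $S_{j+1}\le\rho S_j+E_j$, where $\rho=1-1/k$. Iterating from $S_0\le k(\|x_0\|^\gamma+E_0)$ and summing the geometric series, we obtain
$$\|x_t\|^\gamma=S_t\le k\Big(1+\|x_0\|^\gamma+\sum_{s<t}\rho^{t-1-s}D_s\Big).$$
Apply the subadditive map $y\mapsto y^{q/\gamma}$ and sum over time. $\square$

**Proof of Theorem 2.** Fix a path on which the conclusions of Appendix A hold. The closed loop solves (7) with parameter $\bar\theta$ and inputs $\bar v_s$ and $w_{s+1}+\bar w_s$, where
$$\bar v_s=u_s-\pi_{\bar\theta}(x_s),\qquad \bar w_s=\psi_s+f(\hat\theta_s^\top\phi_s)-f(\bar\theta^\top\phi_s).$$
Put $\zeta_s=\|\psi_s\|/\sqrt{\mu_s}$. Theorem 1(ii) gives $\zeta_s\to0$ and $\sum\zeta_s^q<\infty$. We also have $\sqrt{\mu_s}\le\sqrt{\ell_s}+C\|\phi_s\|$, $g_s\le C$ and $\hat\theta_s\to\bar\theta$. Hence (2), (10) and Assumption 4 give
$$\|\bar v_s\|+\|\bar w_s\|\le C+o(1)\|x_s\|+\zeta_s\sqrt{\ell_s}.$$
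Let $R_t=t+\sum_{s\le t}\|x_s\|^q$, which tends to infinity. Lemma 1 yields
$$R_t\le C\Big(t+\sum_{s=1}^t\|w_s\|^q\Big)+o(R_t)+C\ell_t^{q/2}.$$
Since $r_t\le CR_t$, the last term is also $o(R_t)$. This proves (11).

For $q<\gamma$, apply (4) with $Y_s=\|w_s\|^q$, $p=\min\{2,\gamma/q\}$ and $a=1$. It gives $\sum_{s\le t}\|w_s\|^q=O(t)$. For $q=\gamma$, the "if" part is (11), and the "only if" part follows from $\|w_{s+1}\|\le\|x_{s+1}\|+C(1+\|x_s\|)$. $\square$

## Appendix C. Proof of Theorem 3

Theorem 2 gives $r_t=O(t)$. By Theorem 1(iii), it is therefore enough to show that $\lambda_t\ge ct^{1-2b}$ for large $t$. Put $\omega_s=(1+\|x_s\|^2)^{-1}$. By (10), it suffices to prove
$$\sum\omega_s\phi_s\phi_s^\top\succeq ct^{1-2b}I. \tag{C.1}$$
Here and below, sums run over $1\le s\le t$ and $t$ is large.

**Step 1: the noise excites the state.** Fix $q\in(2,\min\{\gamma,4\})$. Assumption 2 and (10) give
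$$\mathbb E[x_sx_s^\top\mid\mathcal F_{s-1}]\succeq\sigma I,\qquad \mathbb E[\|x_s\|^q\mid\mathcal F_{s-1}]\le C(1+\|x_{s-1}\|^q).$$
By Theorem 2 and (5), we may apply (4) with $Y_s=x_sx_s^\top$, $p=q/2$ and $a=1$. Hence $\sum x_sx_s^\top\succeq\frac12\sigma tI$.

The terms with $\|x_s\|>H$ have total norm at most $H^{2-q}\sum\|x_s\|^q$. This is at most $\sigma t/4$ for a large constant $H$. On the remaining terms, $\omega_s\ge(1+H^2)^{-1}$. This gives the first bound below, and Cauchy–Schwarz with Theorem 2 gives the second:
$$\sum\omega_sx_sx_s^\top\succeq ctI,\qquad \sum\omega_s\ge\frac{t^2}{\sum(1+\|x_s\|^2)}\ge ct. \tag{C.2}$$

**Step 2: the probing signal excites the input.** Let $p_s=\pi_{\hat\theta_{s-1}}(x_s)$, $y_s=[x_s^\top,p_s^\top]^\top$ and $\mathcal G_s=\mathcal F_s\vee\sigma(w_{s+1})$. Then $y_s$ is $\mathcal G_{s-1}$-measurable, $\xi_s$ is independent of $\mathcal G_{s-1}$, and $\omega_s\|y_s\|^2\le C$. So $Y_s=\omega_s(\phi_s\phi_s^\top-y_sy_s^\top)$ satisfies
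$$\|Y_s\|\le Cs^{-b},\qquad \mathbb E[Y_s\mid\mathcal G_{s-1}]=\omega_ss^{-2b}\operatorname{diag}(0,I_m).$$
Since $b<1/2$, the series with terms $s^{2b-2}$ converges, and (4) applies with $p=2$ and $a=1-2b$. Use $1\ge s^{-2b}\ge t^{-2b}$. Uniformly over unit vectors $z=(z_1,z_2)\in\mathbb R^n\times\mathbb R^m$, we obtain
$$\sum\omega_s(z^\top\phi_s)^2\ge t^{-2b}T-o(t^{1-2b}),\qquad T:=\sum\omega_s\big[(z^\top y_s)^2+\|z_2\|^2\big].$$
The second bound in (C.2) gives $t\|z_2\|^2\le CT$. The first bound, together with $z_1^\top x_s=z^\top y_s-z_2^\top p_s$, gives
$$ct\|z_1\|^2\le\sum\omega_s(z_1^\top x_s)^2\le2T+Ct\|z_2\|^2\le CT.$$
Hence $T\ge ct$, which proves (C.1). $\square$

## Appendix D. Proof of Theorem 4

Let $\Phi_{t,s}(x)$ be the state at time $t$ of the recursion (6) started from $x$ at time $s$. Apply Assumption 5 to each shifted noise sequence and to all rational $x,x'$. By continuity, almost surely every $\Phi_{t,s}$ is $M_0\rho_0^{t-s}$-Lipschitz.

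Put $\varepsilon_s=\|u_s-\pi_{\theta^*}(x_s)\|$. Then
$$\|x_{s+1}-\Phi_{s+1,s}(x_s)\|\le C\varepsilon_s.$$
Indeed, either $f$ is globally Lipschitz, or the state is bounded and (2) applies on a fixed ball. Now telescope:
$$x_t-x_t^*=\sum_{s=0}^{t-1}\Big[\Phi_{t,s+1}(x_{s+1})-\Phi_{t,s+1}\big(\Phi_{s+1,s}(x_s)\big)\Big]. \tag{D.1}$$
It follows that $\|x_t-x_t^*\|\le C\sum_{s<t}\rho_0^{t-1-s}\varepsilon_s$. Also $\|u_t-u_t^*\|\le\varepsilon_t+L\|x_t-x_t^*\|$. Young's convolution inequality therefore gives $tJ_t\le C\sum_{s\le t}\varepsilon_s^2$.

For $s\ge1$ we have $\varepsilon_s\le Cs^{-b}+L_1\|\tilde\theta_{s-1}\|\|x_s\|$. By Theorem 3,
$$tJ_t\le Ct^{1-2b}+C(\log t)^{1+\delta}\sum_{s=1}^ts^{2b-1}\|x_s\|^2.$$
By Theorem 2 and (5), the last sum is $O(t^{2b})$ if $b>0$. If $b=0$, it is $O(\log t)$ and the first term dominates. $\square$

## Appendix E. Verification of Example 2

Superscripts denote coordinates.

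**The feedback laws.** Let $\nu=10^{-3}$. Choose two functions with values in $[0,1]$:

- $\chi_1(\theta)$ is Lipschitz, equals $0$ if $|A_{21}|\le1/8$, and equals $1$ if $|A_{21}|\ge1/4$.
- $\chi_2(x)$ is a Lipschitz function of $x/\|x\|$, equals $1$ if $|x^{(2)}|\le\nu|x^{(1)}|$, and equals $0$ if $|x^{(2)}|\ge2\nu|x^{(1)}|$.

Set $\pi_\theta(0)=0$ and
$$\pi_\theta(x)=-\big(1-\chi_1(\theta)\chi_2(x)\big)B^{-1}Ax.$$
Since $\|B^{-1}\|\le1$ on $\Theta$, both Lipschitz conditions in Assumption 4 hold.

The closed-loop map of model $\theta$ is $F_\theta(x)=\chi_1(\theta)\chi_2(x)GAx$. If $F_\theta(x)\ne0$, then
$$|(Ax)^{(2)}|\ge(1/8-2\nu)|x^{(1)}|,\qquad |(Ax)^{(1)}|\le34|x^{(1)}|,$$
so $\chi_2(F_\theta(x))=0$. Thus $F_\theta\circ F_\theta=0$. As $F_\theta$ is Lipschitz, from time $2$ on the state of (7) is bounded by a constant times the inputs of the last two steps. This gives (8). Finally, $F_{\theta^*}=0$, so Assumption 5 holds and $x_t^*=w_t$ for $t\ge1$.

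**The trajectory.** Let $x_0=(N,0)^\top$ with $N$ large. Let $\tilde\theta_0$ have first row $(0,1/2)$ and all other rows zero. Below, implicit constants do not depend on $N$, time or the sample path.

Suppose inductively that no projection occurred in computing $\hat\theta_1,\dots,\hat\theta_t$, and that $|(\hat A_s)_{21}|\ge1/4$ for $s\le t$. While $\chi_1=\chi_2=1$, we have $u_s=v_s$, $x_{s+1}^{(1)}=4x_s^{(1)}+O(1)$ and $x_{s+1}^{(2)}=O(1)$. For large $N$, this keeps $\chi_2=1$. Hence, for $s\le t$,
$$\phi_s=(x_s^{(1)},0,0,0)^\top+O(1),\qquad x_s^{(1)}=4^s(N+O(1)).$$

Put $\tau_s=\phi_s^\top P_s\phi_s$. Here $d_s=1/16$ and $\mu_s=\ell_s+d_s^2\tau_s$. Since $\phi_s\phi_s^\top\preceq\tau_sQ_s$, we get $Q_{s+1}\preceq2Q_s$, and so $\tau_s\ge2^{-s}(x_s^{(1)})^2$. Consequently,
$$\frac{x_s^{(1)}}{\mu_s}=O\Big(\frac{2^{-s}}N\Big),\qquad K_s^\top\phi_s=\frac{8\tau_s}{128\ell_s+\tau_s}=8+O\Big(\frac{2^{-s}}N\Big). \tag{E.1}$$

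For the moment, let $\tilde\theta_{t+1}$ denote the unprojected error $\theta^*-e_t$, and put $H=1+\|\tilde\theta_{t+1}\|$. For $s\le t$ we have $\|\tilde\theta_s\|\le1$ and
$$Q_{s+1}\tilde\theta_{s+1}-Q_s\tilde\theta_s=\frac{d_s}{\mu_s}\phi_s\big((d_sI-G)\tilde\theta_s^\top\phi_s-w_{s+1}\big)^\top.$$
By (E.1), rows 2–4 of this matrix and of $Q_{s+1}-Q_s$ are $O(2^{-s}/N)$. Summing shows that rows 2–4 of $Q_{t+1}\tilde\theta_{t+1}$ and of $Q_{t+1}-I$ are $O(1/N)$. Hence rows 2–4 of $\tilde\theta_{t+1}$ are $O(H/N)$.

For the first row, divide the identity
$$\tilde\theta_{s+1}^\top\phi_s=\tilde\theta_s^\top\phi_s-(K_s^\top\phi_s)\big(G\tilde\theta_s^\top\phi_s+w_{s+1}\big)$$
by $x_s^{(1)}$. By (E.1), each step multiplies the first row by $I-8G=\operatorname{diag}(0,-1)$, up to an error $O(2^{-s}H/N)$. Altogether,
$$\tilde\theta_{t+1}=(-1)^{t+1}\tilde\theta_0+O(H/N).$$
For large $N$ this forces $H\le2$. It then gives $\|\tilde\theta_{t+1}\|<1$ and $|(\hat A_{t+1})_{21}|\ge1/4$, which completes the induction. Therefore $\hat\theta_t$ has no limit, and $x_t^{(1)}\ge4^tN/2$ for all $t$. $\square$

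## References

Bercu, B. and Duflo, M. (1992). Moindres carrés pondérés et poursuite. *Ann. Inst. H. Poincaré Probab. Statist.* 28(3), 403–430.

Chen, H.-F. and Guo, L. (1991). *Identification and Stochastic Adaptive Control*. Birkhäuser.

Chow, Y. S. (1965). Local convergence of martingales and the law of large numbers. *Ann. Math. Statist.* 36, 552–558.

Combettes, P. L. and Vũ, B. C. (2013). Variable metric quasi-Fejér monotonicity. *Nonlinear Analysis* 78, 17–31.

Datko, R. (1972). Uniform asymptotic stability of evolutionary processes in a Banach space. *SIAM J. Math. Anal.* 3, 428–445.

Guo, L. (1996). Self-convergence of weighted least-squares with applications to stochastic adaptive control. *IEEE Trans. Automat. Control* 41, 79–89.

Hairer, E., Nørsett, S. P. and Wanner, G. (1993). *Solving Ordinary Differential Equations I*, 2nd ed. Springer.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10, 154–166.

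Li, H. (2026). Adaptive control for general nonlinear stochastic systems. arXiv:2610.35182.

Liu, N. and Zhao, C. (2026). Adaptive linear quadratic optimal control for discrete-time stochastic systems. arXiv:2611.15823.

Liu, Y., Zheng, X., Liu, Z. and Guo, L. (2026). Gradient-based adaptive prediction and control for nonlinear dynamical systems. arXiv:2602.11899.

Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233–257. Academic Press.

Tran, D. N., Kellett, C. M. and Dower, P. M. (2017). Qualitative equivalences of ISS and $l_p$-gain stability properties for discrete-time nonlinear systems. *Automatica* 77, 360–369.

[ZWZ] Zhang, L., Wahlberg, B. and Zhang, S. (2026). Stochastic adaptive control for systems with nonlinear parameterization: almost sure stability and tracking. arXiv:2604.06980.

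Zhang, L. and Zhang, S. (2025). Online learning for nonlinear dynamical systems without the i.i.d. condition. arXiv:2504.02995.
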